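\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\ask}{\mathrm{ask}}
\newcommand{\bid}{\mathrm{bid}}

\title{A Short Proof of Time-discretization Convergence\\ in High-frequency Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng and Ding (2024) proved that a market maker who quotes every $\Delta$ units of time has, for small $\Delta$, the same optimal policy as one who quotes continuously, and that their optimal values differ by $O(\Delta)$. We give a short, self-contained proof that uses no theory of optimality equations, no fixed point theorem and no compactness argument. In each model the optimal stationary policies are the maximizers of a real function on the same finite set, and discretization changes this function by $O(\Delta)$. The proof includes the existence of optimal policies and does not need their uniqueness. The same argument, together with Kakutani's theorem, gives the convergence of Nash equilibria in the two-player model. We also prove the accompanying Q-learning bound directly, with smaller powers of $1/\Delta$.
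\end{abstract}

\tableofcontents

\section{Introduction}

A market maker earns the spread between her bid and her ask, and bears the risk of the inventory that she accumulates. In the models of Avellaneda and Stoikov (2008) and Gu\'eant et al.\ (2013), choosing these quotes is a control problem in continuous time. Reinforcement learning (RL) algorithms act on a time grid, so one needs to know how the time increment $\Delta$ affects the solution.

Zheng and Ding (2024) answered this question for a finite Markov decision process (MDP). Their main theorem, their Theorem 1, says that the continuous-time and discrete-time models have optimal stationary policies and that, under a uniqueness assumption, these policies coincide for small $\Delta$ and the optimal values differ by $O(\Delta)$. They combined it with a sample complexity bound for Q-learning to describe a tradeoff between error and complexity, and they proved a convergence theorem for two competing market makers.

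Their proof of the main theorem starts from the theory of the two nonlinear optimality equations, quoted from Kakumanu (1971) and Gihman and Skorohod (1979). It obtains convergence of the values along subsequences and deduces that the policies agree. It then returns to the values and finds the rate through short-time expansions of the continuous-time chain.

The closest earlier work that we know is on zero-sum games with short stages, which include MDPs. Neyman (2013) proved convergence of the discounted values. In the short version of this argument given by Sorin (2018), one solves the limiting optimality equation by reduction to Shapley's fixed point theorem and then uses its solution in the discrete-time game. Sorin and Vigeral (2016) obtained the rate $O(\Delta)$ by comparing fixed points of contractions. These arguments concern the values. To reach the theorem of Zheng and Ding, they must be supplemented by a verification theorem in continuous time and by a comparison of the policies. For finite horizons, see van Dijk and Hordijk (1996) on discretization errors, and Zhong and Ouyang (2026) on the leading term of the loss from holding actions fixed.

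Our proof discretizes first and optimizes afterwards. There are finitely many stationary policies, and the value of each solves a \emph{linear} system that changes by $O(\Delta)$. Give each policy a score, the sum of its values over all initial states. A policy of highest score turns out to be optimal among all policies, by one argument that covers both discrete and continuous time. The three assertions of the theorem are then three facts about a finite list of numbers: it has a maximum, a small perturbation creates no new maximizer, and the maximum moves no more than the entries do. The only probabilistic input is the definition of a jump intensity.

The ingredients are classical, and our contribution is the way they are combined. Identity \eqref{identity} below is Dynkin's formula, known in RL as the performance difference lemma (Kakade and Langford, 2002). The improvement step is due to Howard (1960), and a sum of values over states is the objective in the linear program of d'Epenoux (1963). Blackwell (1962) compared finitely many stationary policies in this way as the discount factor varies.

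We also prove the other two theorems of Zheng and Ding. For Q-learning they apply a theorem of Even-Dar and Mansour (2003). We argue directly, using the division into epochs from that paper and the auxiliary noise process of Tsitsiklis (1994) and Wainwright (2019). For the game, the use of Kakutani's theorem goes back to Fink (1964), and Neyman (2013) studied equilibria of games with short stages in general.

Section \ref{sec:model} recalls the model, and Section \ref{sec:conv} states the main theorem. Sections \ref{sec:sample} and \ref{sec:game} treat Q-learning and the two-player game, and Section \ref{sec:end} discusses the scope of the method. The proofs are collected in the appendices. Appendix \ref{app:main} contains the whole proof of the main theorem and uses neither of the others.

\section{High-frequency Market Making}\label{sec:model}

This section describes the continuous-time MDP $\cM_0$ of Zheng and Ding. Throughout, $\|\cdot\|$ is the maximum norm.

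\paragraph{The states and the actions.}
Fix a tick size $\delta_P>0$ and positive integers $N_P,N_Y$. A state $s=(x,y)\in\cS=\cS_X\times\cS_Y$ consists of a mid-price and an inventory, where
\[
\cS_X=\{k\delta_P/2: 1\le k\le 2N_P-1\},\qquad \cS_Y=\{-N_Y,\dots,N_Y\}.
\]
An action is a pair of quotes $a=(p^{\ask},p^{\bid})\in\cA=\{0,\delta_P,\dots,N_P\delta_P\}^2$ with $p^{\bid}<x<p^{\ask}$. No ask is posted when $y=-N_Y$ and no bid when $y=N_Y$; the unused coordinate is then given a fixed value. We write $\cA(s)$ for the nonempty set of actions available at $s$.

\paragraph{The transition rates.}
The mid-price $x=k\delta_P/2$ moves by $\pm\delta_P/2$ at rates $\lambda^{\pm}=\lambda_{k,k\pm1}(a)$, which are zero for moves leaving $\cS_X$.

\begin{assumption}\label{ass}
The rates of the price moves within $\cS_X$ lie in $(0,C_\lambda)$ for some constant $C_\lambda$.
\end{assumption}

An ask fill lowers the inventory by one, and a bid fill raises it by one. Their counting processes $N^{\ask},N^{\bid}$ have rates
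\[
\lambda^{\ask}=1_{\{y>-N_Y\}}\,\alpha e^{-\kappa(p^{\ask}-x)},\qquad
\lambda^{\bid}=1_{\{y<N_Y\}}\,\alpha e^{-\kappa(x-p^{\bid})},
\]
with $\alpha,\kappa>0$. No two events occur at the same instant. Let $q(s'|s,a)$ be the resulting rate from $s$ to $s'\ne s$, and put $q(s|s,a)=-\sum_{s'\ne s}q(s'|s,a)$.

\paragraph{The policies and the value function.}
A policy $\pi$ may use the entire history. A quote precedes the trade that fills it, so $a_t\in\cA(S_{t-})$ is predictable. By the definition of an intensity (Br\'emaud, 1981, Chapter II), a counting process $N$ with rate $\lambda(s,a)$ satisfies
\begin{equation}\label{intensity}
E\int_0^\infty e^{-\gamma t}Z_t\,dN_t=E\int_0^\infty e^{-\gamma t}Z_t\,\lambda(S_{t-},a_t)\,dt
\end{equation}
for every bounded predictable $Z$. Here $\gamma>0$ is the discount rate. The value of $\pi$ from the initial state $s$ is $V_0^\pi(s)=E_s^\pi\int_0^\infty e^{-\gamma t}dR_t$, where
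\[
dR_t=(p_t^{\ask}-X_{t-}-c)\,dN_t^{\ask}+(X_{t-}-p_t^{\bid}-c)\,dN_t^{\bid}+Y_{t-}\,dX_t-\phi Y_t^2\,dt .
\]
The constant $c$ is a transaction cost, and $\phi$ is the weight of the inventory penalty.

\section{Time-discretization and Convergence}\label{sec:conv}

\subsection{Discrete-time model}

The MDP $\cM_\Delta$ has the same states and actions. In step $i$, given the past and the current pair $(s,a)$, the price moves up or down with probabilities $\lambda^\pm\Delta$. The fill indicators $n_i^{\ask},n_i^{\bid}$ equal one with probabilities $\lambda^{\ask}\Delta,\lambda^{\bid}\Delta$. The price move and the two fills are drawn independently, so two or more events occur with probability $O(\Delta^2)$. The transition probabilities therefore satisfy
\begin{equation}\label{expansion}
p_\Delta(s'|s,a)=1_{\{s'=s\}}+\Delta\,q(s'|s,a)+O(\Delta^2).
\end{equation}
We use independence only through \eqref{expansion}, which is also the hypothesis under which Zheng and Ding work in their Appendix A.1. The value of a policy, which again may use the entire history, is $V_\Delta^\pi(s)=E_s^\pi\sum_{i\ge0}e^{-\gamma i\Delta}R_i$, where
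\[
R_i=(p_i^{\ask}-X_i-c)\,n_i^{\ask}+(X_i-p_i^{\bid}-c)\,n_i^{\bid}+Y_i(X_{i+1}-X_i)-\phi Y_i^2\Delta .
\]
Fix $0<\bar\Delta\le\min(1,1/\gamma)$ so small that the model is well defined for $\Delta\le\bar\Delta$.

\subsection{Convergence of $\cM_\Delta$ as $\Delta\to0$}

For $\Delta\in[0,\bar\Delta]$ let $V_\Delta^*(s)=\sup_\pi V_\Delta^\pi(s)$, and call $\pi$ optimal if $V_\Delta^\pi=V_\Delta^*$ at every state. A stationary Markov policy is a map $\sigma$ with $\sigma(s)\in\cA(s)$, used as $a_t=\sigma(S_{t-})$ or $a_i=\sigma(S_i)$. These maps form a finite set $\Sigma$ that does not depend on $\Delta$.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for every $\Delta\in[0,\bar\Delta]$ the MDP $\cM_\Delta$ has an optimal policy $\pi_\Delta^*\in\Sigma$. There are constants $\Delta_0,C_V>0$ such that, for all $\Delta\in(0,\Delta_0)$:

(i) Every $\sigma\in\Sigma$ that is optimal in $\cM_\Delta$ is optimal in $\cM_0$. In particular, if $\pi_0^*$ is unique, then $\pi_\Delta^*$ is unique and $\pi_\Delta^*=\pi_0^*$.

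(ii) $\|V_\Delta^*-V_0^*\|\le C_V\Delta$.
\end{thm}

This contains Theorem 1 of Zheng and Ding, who assume uniqueness in both models for both (i) and (ii).

\section{Sample Complexity}\label{sec:sample}

\subsection{Q-learning for one player}

Q-learning follows one trajectory of $\cM_\Delta$, starting from a constant table $Q^{(0)}=C_0>0$. Write $V^{(t)}(s)=\max_{a\in\cA(s)}Q^{(t)}(s,a)$ and fix $\omega\in(\frac12,1)$. If iteration $t$ is the $k$th visit to $(s,a)$, with reward $R$ and next state $s'$, then only this entry changes:
\[
Q^{(t+1)}(s,a)=(1-k^{-\omega})\,Q^{(t)}(s,a)+k^{-\omega}\bigl(R+e^{-\gamma\Delta}V^{(t)}(s')\bigr).
\]
Actions are $\varepsilon$-greedy, with exploration probability at least $\varepsilon_0>0$. Given the past, each available action is thus chosen with probability at least $\varepsilon_0/|\cA|$.

\begin{thm}\label{thm:sample}
Under Assumption \ref{ass}, let $\Delta>0$ be sufficiently small and let $\varepsilon_V,\delta\in(0,1)$. For each $n\ge n_0$, we have $\|V^{(n)}-V_\Delta^*\|\le\varepsilon_V$ with probability at least $1-\delta$, where
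\begin{equation}\label{nzero}
n_0=\widetilde O\left(\frac{|\cA|}{\varepsilon_0}\Bigl(\frac{1+\gamma}{\gamma^2\varepsilon_V}\Bigr)^{\frac2\omega}\Delta^{-1-\frac2\omega}
+\Bigl(\frac{|\cA|}{\varepsilon_0\gamma}\Bigr)^{\frac1{1-\omega}}\Delta^{-\frac2{1-\omega}}\right).
\end{equation}
The notation $\widetilde O$ hides logarithmic factors in $1/\Delta$, $1/\delta$, $1/\varepsilon_V$, $1/\gamma$, $|\cS|$ and $|\cA|$, and a constant that depends on the rates, the rewards, the state space, $C_0$ and $\omega$.
\end{thm}

With $d=|\cS_X|+|\cS_Y|\ge4$, the bound in Theorem 2 of Zheng and Ding is, up to logarithms,
\[
\Bigl(\frac{d|\cA|}{\varepsilon_0}\Bigr)^{3+\frac1\omega}(\gamma^2\varepsilon_V)^{-\frac2\omega}\Delta^{6-\frac2\omega-d(3+\frac1\omega)}
+\Bigl(\frac{d|\cA|}{\varepsilon_0\gamma}\Bigr)^{\frac1{1-\omega}}\Delta^{\frac{1-d}{1-\omega}} .
\]
Its exponents of $\Delta$ are at most $-6-6/\omega$ and $-3/(1-\omega)$. Since $1+\gamma\le2/\Delta$, each term of \eqref{nzero} is smaller than the corresponding term here by a positive power of $\Delta$. Hence Theorem \ref{thm:sample} implies their bound.

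\subsection{Tradeoff between error and complexity}

By the two theorems, $n_0$ iterations give $\|V^{(n)}-V_0^*\|\le\varepsilon_V+C_V\Delta$ with probability at least $1-\delta$. Reducing $\Delta$ lowers this error bound and raises \eqref{nzero}. This is the tradeoff described by Zheng and Ding, now with exponents that do not depend on the number of states.

\section{Two-player General-sum Setting}\label{sec:game}

In the game $\cG_0$ the state is the mid-price alone. Its rate matrix $Q_X(a^1,a^2)$ depends on the quotes of both players. Player $k$ is filled at rates $\Gamma^{\ask,k}$ and $\Gamma^{\bid,k}$, and earns $p^{\ask,k}-x-c$ or $x-p^{\bid,k}-c$ from a fill, discounted at rate $\gamma$. We allow the fill rates to be any nonnegative functions of $(x,a^1,a^2)$, which covers those of Zheng and Ding. In $\cG_\Delta$ the transition matrix is $I+\Delta Q_X$, the fill probabilities are $\Delta$ times the rates, and the discount factor is $e^{-\gamma\Delta}$. We take $\bar\Delta$ small enough for this game to be well defined.

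In $\cG_0$ the players use randomized Markov strategies. Rates and rewards are averaged over the actions, and the averaged transition rates are required to be continuous in time. In $\cG_\Delta$ they use randomized strategies that may depend on the entire history. A strategy is stationary if its action distribution depends only on the current state. Write $V_\Delta^{k,\pi}$ for the value of player $k$ under the pair $\pi=(\pi^1,\pi^2)$. The pair is a Nash equilibrium if neither player can raise her value at any state by changing her own strategy.

\begin{thm}\label{thm:game}
For every $\Delta\in[0,\bar\Delta]$, the game $\cG_\Delta$ has a stationary Nash equilibrium $\pi_\Delta^*$. If $\pi_0^*$ is unique, then for any choice of the equilibria $\pi_\Delta^*$, as $\Delta\to0$:

(i) $\pi_\Delta^{k,*}(a|s)\to\pi_0^{k,*}(a|s)$ for all $k$, $s$ and $a$.

(ii) $V_\Delta^{k,\pi_\Delta^*}(s)\to V_0^{k,\pi_0^*}(s)$ for all $k$ and $s$.
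\end{thm}

This is Theorem 5 of Zheng and Ding.

\section{Conclusion and Discussion}\label{sec:end}

The convergence theorem needs only a comparison of the two models under a fixed stationary policy, because the optimization runs over a finite set. The proof applies to every finite discounted MDP whose discretization satisfies \eqref{expansion}. Finiteness is also its limitation. The fixed point methods cited in the introduction give rates for zero-sum games and for compact action sets, whereas for randomized equilibria our argument gives convergence without a rate. We do not know whether the exponents in \eqref{nzero} are optimal.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Avellaneda, M. and Stoikov, S. (2008). High-frequency trading in a limit order book. \emph{Quantitative Finance}, 8:217--224.
\item Blackwell, D. (1962). Discrete dynamic programming. \emph{Annals of Mathematical Statistics}, 33:719--726.
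\item Br\'emaud, P. (1981). \emph{Point Processes and Queues}. Springer.
\item d'Epenoux, F. (1963). A probabilistic production and inventory problem. \emph{Management Science}, 10:98--108.
\item Even-Dar, E. and Mansour, Y. (2003). Learning rates for Q-learning. \emph{Journal of Machine Learning Research}, 5:1--25.
\item Fink, A. M. (1964). Equilibrium in a stochastic $n$-person game. \emph{Journal of Science of the Hiroshima University, Series A-I}, 28:89--93.
\item Gihman, I. I. and Skorohod, A. V. (1979). \emph{Controlled Stochastic Processes}. Springer.
\item Gu\'eant, O., Lehalle, C.-A., and Fernandez-Tapia, J. (2013). Dealing with the inventory risk: a solution to the market making problem. \emph{Mathematics and Financial Economics}, 7:477--507.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.
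\item Howard, R. A. (1960). \emph{Dynamic Programming and Markov Processes}. MIT Press.
\item Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}.
\item Kakumanu, P. (1971). Continuously discounted Markov decision model with countable state and action space. \emph{Annals of Mathematical Statistics}, 42:919--926.
\item Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459.
\item Neyman, A. (2013). Stochastic games with short-stage duration. \emph{Dynamic Games and Applications}, 3:236--278.
\item Sorin, S. (2018). Limit value of dynamic zero-sum games with vanishing stage duration. \emph{Mathematics of Operations Research}, 43:51--63. See Propositions 3.8 and 3.9 of arXiv:1603.09089.
\item Sorin, S. and Vigeral, G. (2016). Operator approach to values of stochastic games with varying stage duration. \emph{International Journal of Game Theory}, 45:389--410. See Corollary 7.1 and Proposition 8.2 of arXiv:1502.04000.
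\item Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202.
\item van Dijk, N. M. and Hordijk, A. (1996). Time-discretization for controlled Markov processes, I and II. \emph{Kybernetika}, 32:1--16 and 139--158.
\item Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
\item Zheng, Y. and Ding, Z. (2024). Reinforcement learning in high-frequency market making. arXiv:2407.21025.
\item Zhong, T. and Ouyang, Y. (2026). The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.
\end{list}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{General results for finite controlled Markov chains}\label{app:general}

Consider finite state and action sets, jump rates $q$, and transition probabilities $p_\Delta$ satisfying \eqref{expansion}. For a function $g$ of the state and the action, put
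\[
J_0^\pi g(s)=E_s^\pi\int_0^\infty e^{-\gamma t}g(S_{t-},a_t)\,dt,\qquad
J_\Delta^\pi g(s)=E_s^\pi\sum_{i\ge0}e^{-\gamma i\Delta}g(S_i,a_i)\,\Delta .
\]
Since $\gamma\Delta\le1$, we have $\|J_\Delta^\pi g\|\le2\|g\|/\gamma$. Suppose that $V_\Delta^\pi=J_\Delta^\pi f$ for all $\Delta\in[0,\bar\Delta]$, where $f$ is a fixed reward rate, and choose $F>\|f\|$. For $v\in\mathbb R^{\cS}$ define
\[
L_0v(s,a)=\sum_{s'}q(s'|s,a)v(s')-\gamma v(s),\qquad
L_\Delta v(s,a)=\frac{e^{-\gamma\Delta}\sum_{s'}p_\Delta(s'|s,a)v(s')-v(s)}{\Delta}.
\]
By \eqref{expansion}, there is a constant $K>0$ with $\|(L_\Delta-L_0)v\|\le K\Delta\|v\|$.

Along every path, the increments of $e^{-\gamma t}v(S_t)$ add up to $-v(S_0)$. For $\Delta>0$, the $i$th increment has conditional mean $e^{-\gamma i\Delta}L_\Delta v(S_i,a_i)\Delta$. For $\Delta=0$, the increments consist of the drift $-\gamma e^{-\gamma t}v(S_t)\,dt$ and the jumps $e^{-\gamma t}(v(S_t)-v(S_{t-}))$, to which \eqref{intensity} applies. Taking expectations gives, for every $\Delta\in[0,\bar\Delta]$ and every policy $\pi$,
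\begin{equation}\label{identity}
J_\Delta^\pi L_\Delta v=-v,\qquad\text{that is,}\qquad V_\Delta^\pi-v=J_\Delta^\pi(f+L_\Delta v).
\end{equation}

For $\sigma\in\Sigma$, substituting $a=\sigma(s)$ turns $f$ into a vector $f^\sigma$ and $L_\Delta$ into a square matrix $L_\Delta^\sigma$. Define the score $\Phi_\Delta(\sigma)=\sum_sV_\Delta^\sigma(s)$.

\begin{lem}\label{lem:score}
Let $\Delta\in[0,\bar\Delta]$ and $\sigma\in\Sigma$.

(a) The matrix $L_\Delta^\sigma$ is invertible, and $f^\sigma+L_\Delta^\sigma V_\Delta^\sigma=0$.

(b) The policy $\sigma$ is optimal among all policies if and only if it maximizes $\Phi_\Delta$ on $\Sigma$.
\end{lem}

\begin{proof}
We omit the subscript $\Delta$.

(a) If $L^\sigma v=0$, then $v=-J^\sigma Lv=0$. So $L^\sigma$ is invertible, and $f^\sigma+L^\sigma v=0$ has a solution $v$. By \eqref{identity}, $V^\sigma=v$.

(b) An optimal $\sigma$ clearly maximizes $\Phi$. Conversely, let $\sigma$ maximize $\Phi$ and put $g=f+LV^\sigma$. By \eqref{identity},
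\[
V^\pi-V^\sigma=J^\pi g\qquad\text{for every policy }\pi,
\]
so it suffices to show that $g\le0$. By (a), $g(s,\sigma(s))=0$ for all $s$. Suppose that $g(s_0,a_0)>0$, and let $\tau\in\Sigma$ agree with $\sigma$ except that $\tau(s_0)=a_0$. Then $J^\tau g\ge0$. The inequality is strict at $s_0$, because a chain started there stays for a positive time. Hence $\Phi(\tau)>\Phi(\sigma)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The market making models satisfy $V_\Delta^\pi=J_\Delta^\pi f$ with
\[
f(s,a)=(p^{\ask}-x-c)\lambda^{\ask}+(x-p^{\bid}-c)\lambda^{\bid}+\tfrac12\delta_P\,y\,(\lambda^+-\lambda^-)-\phi y^2 .
\]
For $\Delta=0$ this follows from \eqref{intensity}, and for $\Delta>0$ the conditional mean of $R_i$ is $f(S_i,a_i)\Delta$. Since $\Phi_\Delta$ has a maximizer on the finite set $\Sigma$, Lemma \ref{lem:score}(b) gives an optimal stationary policy for each $\Delta\in[0,\bar\Delta]$.

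For any $\sigma\in\Sigma$, apply \eqref{identity} with $v=V_0^\sigma$. As $f^\sigma=-L_0^\sigma V_0^\sigma$ and $\|V_0^\sigma\|\le F/\gamma$,
\begin{equation}\label{fixed}
\|V_\Delta^\sigma-V_0^\sigma\|=\|J_\Delta^\sigma(L_\Delta-L_0)V_0^\sigma\|\le C_V\Delta,\qquad C_V=2KF/\gamma^2 .
\end{equation}
In both models the optimal value at a state is the maximum over $\sigma\in\Sigma$, so (ii) follows.

By \eqref{fixed}, $\Phi_\Delta\to\Phi_0$ on the finite set $\Sigma$. Each of the finitely many strict inequalities $\Phi_0(\sigma)<\Phi_0(\pi_0^*)$ therefore holds for $\Phi_\Delta$ as well, once $\Delta$ is below some $\Delta_0$. By Lemma \ref{lem:score}(b), a policy $\sigma$ that is not optimal in $\cM_0$ is then not optimal in $\cM_\Delta$. This is (i).
\end{proof}

\section{Proof of Theorem \ref{thm:sample}}

Write $\varepsilon=\varepsilon_V$, $V^*=V_\Delta^*$, $\rho=e^{-\gamma\Delta}$ and $\theta=1-\rho\ge\gamma\Delta/2$. For a pair $z=(s,a)$ with $a\in\cA(s)$, let $Q^*(z)=E[R+\rho V^*(s')\mid z]$. Then $Q^*(z)=V^*(s)+\Delta g(z)$, with $g$ as in the proof of Lemma \ref{lem:score}(b), so $\max_aQ^*(s,a)=V^*(s)$. Let $R_{\max}$ bound $|R|$ for all $\Delta\le\bar\Delta$, and put
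\[
B=1+C_0+2R_{\max}+\frac{4F}{\gamma},\qquad
\ell=\log\frac{6Bn|\cS||\cA|}{\delta\varepsilon\gamma\Delta}\ge1 .
\]

\paragraph{Step 1 --- Every pair is visited regularly.}
Every move to a neighbor in the grid $\cS$ has positive rate under every action. By \eqref{expansion}, there are thus constants $\lambda_*,\Lambda>0$ such that, for small $\Delta$ and whatever the past, a step makes a prescribed such move with probability at least $\lambda_*\Delta$ and leaves the state unchanged with probability at least $1-\Lambda\Delta$. Assume also that $\Delta\le\min(1/d,\,1/(2\Lambda),\,\varepsilon_0)$, so that $1-\Lambda\Delta\ge4^{-\Lambda\Delta}$.

Let $m=\lceil1/\Delta\rceil$. Any target state is joined to the current state by a grid path of some length $j\le d\le m$. Summing over the times of the $j$ moves, the chain is at the target after $m$ steps with conditional probability at least
\[
\binom mj(\lambda_*\Delta)^j\,4^{-\Lambda\Delta m}\ \ge\ \min(1,\lambda_*/d)^d\,16^{-\Lambda}=:c_* ,
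\]
where we used $\binom mj\ge(m/d)^j$ and $1\le m\Delta\le2$. So $m+1$ consecutive iterations visit a given pair with conditional probability at least $p_*=c_*\varepsilon_0/|\cA|$. Put
\[
H=(m+1)\lceil\ell/p_*\rceil\le\frac{6\ell}{p_*\Delta}.
\]
Outside an event of probability at most $n|\cS||\cA|e^{-\ell}\le\delta/3$, any $H$ consecutive iterations among the first $n$ visit every pair.

\paragraph{Step 2 --- The averaged noise is small.}
We may draw in advance, for each pair $z$, an independent sequence of outcomes $(R,s')$, the $k$th of which is used at the $k$th visit. The corresponding variables $w_k=R+\rho V^*(s')-Q^*(z)$ are independent, centered and bounded by $B$. Define
\[
W_0(z)=0,\qquad W_k(z)=(1-k^{-\omega})W_{k-1}(z)+k^{-\omega}w_k .
\]
For $k\ge1$ this is a convex combination $\sum_{j\le k}b_jw_j$. Since $b_j/b_{j+1}=((j+1)^\omega-1)/j^\omega\le1$, we have $\sum_jb_j^2\le b_k=k^{-\omega}$. Hoeffding's (1963) inequality gives $P(|W_k(z)|>x)\le2\exp(-x^2/(2B^2\sum_jb_j^2))$. Hence, outside an event of probability at most $2n|\cS||\cA|e^{-\ell}\le2\delta/3$,
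\begin{equation}\label{noise}
|W_k(z)|\le B\sqrt{2\ell k^{-\omega}}\qquad\text{for all $z$ and }1\le k\le n.
\end{equation}

\paragraph{Step 3 --- The remaining error contracts.}
Work outside these two events, and suppose that
\begin{equation}\label{conditions}
n\ge4H\Bigl(\frac{18\ell B^2}{\theta^2\varepsilon^2}\Bigr)^{1/\omega}
\qquad\text{and}\qquad n^{1-\omega}\ge\frac{16H\ell}{\theta}.
\end{equation}
Let $W^{(t)}(z)=W_k(z)$, where $k$ counts the visits to $z$ in the first $t$ iterations, and put $U_t=Q^{(t)}-Q^*-W^{(t)}$. An update of $z$ with learning rate $\beta$ gives
$U_{t+1}(z)=(1-\beta)U_t(z)+\beta\rho\,(V^{(t)}(s')-V^*(s'))$. Therefore
\begin{equation}\label{recursion}
|U_{t+1}(z)|\le(1-\beta)|U_t(z)|+\beta\rho\bigl(\|U_t\|+\|W^{(t)}\|\bigr).
\end{equation}
As $\|U_0\|\le B$ and $\|W^{(t)}\|\le B$, induction yields $\|U_t\|\le B/\theta$ for all $t$.

For $n/2\le t\le n$, every pair has been visited at least $n/(4H)$ times, so $\|W^{(t)}\|\le\theta\varepsilon/3$ by \eqref{noise} and \eqref{conditions}. Put $D_t(z)=\max(|U_t(z)|-\varepsilon/3,\,0)$. Since $\rho(1+\theta)\le1$, in this range \eqref{recursion} gives, for the updated entry,
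\[
D_{t+1}(z)\le(1-\beta)D_t(z)+\beta\rho\|D_t\| .
\]
In particular, $\|D_t\|$ does not increase. Consider an epoch of $H\lceil n^\omega\rceil$ iterations in this range, starting with $\|D_t\|=M$. Each update in it satisfies $D_{t+1}(z)-\rho M\le(1-\beta)(D_t(z)-\rho M)$. Every pair is updated at least $n^\omega$ times, always with $\beta\ge n^{-\omega}$. The epoch therefore ends with
\[
\|D_t\|\le\rho M+e^{-1}\theta M\le e^{-\theta/2}M .
\]
The last $\lfloor n/2\rfloor$ iterations contain at least $\lfloor n^{1-\omega}/(4H)\rfloor\ge2\ell/\theta$ disjoint epochs. Hence $\|D_n\|\le e^{-\ell}B/\theta\le\varepsilon/3$, and
\[
\|V^{(n)}-V^*\|\le\|Q^{(n)}-Q^*\|\le\|D_n\|+\varepsilon/3+\|W^{(n)}\|\le\varepsilon .
\]

Finally, insert $H\le6\ell|\cA|/(c_*\varepsilon_0\Delta)$, $\theta\ge\gamma\Delta/2$ and $B=O(1+1/\gamma)$ into \eqref{conditions}. Because $\ell$ depends on $n$ only through $\log n$, and $\log(1/\varepsilon_0)\le\log(1/\Delta)$, both conditions hold for all $n\ge n_0$, with $n_0$ as in \eqref{nzero}. \qed

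\section{Proof of Theorem \ref{thm:game}}

\begin{proof}
As in Appendix \ref{app:main}, the value of player $k$ in either game is generated by the reward rate
\[
f^k=(p^{\ask,k}-x-c)\,\Gamma^{\ask,k}+(x-p^{\bid,k}-c)\,\Gamma^{\bid,k}.
\]
Fix a stationary strategy $\sigma^{-k}$ of her opponent. Averaging $f^k$, the rates and the transition probabilities over $\sigma^{-k}$ gives an MDP as in Appendix \ref{app:general}. The derivation of \eqref{identity} uses only conditional means given the past. It therefore holds for all strategies of player $k$, with functions of the action averaged when she randomizes. Consequently Lemma \ref{lem:score}(a) holds for randomized stationary strategies, and the optimal policy in Lemma \ref{lem:score}(b) is a best reply among all her strategies. Let $v$ be its value.

Let $\Pi$ be the compact convex set of pairs of stationary strategies. By Lemma \ref{lem:score}(a),
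\begin{equation}\label{gamevalue}
V_\Delta^{k,\sigma}=-(L_\Delta^\sigma)^{-1}f^{k,\sigma}
\quad\text{is continuous in }(\Delta,\sigma)\in[0,\bar\Delta]\times\Pi .
\end{equation}
The strategy $\sigma^k$ is a best reply exactly when $V_\Delta^{k,\sigma}=v$, that is, when $f^{k,\sigma}+L_\Delta^\sigma v=0$. This condition is linear in $\sigma^k$, so the stationary best replies form a nonempty convex set. Being a best reply is also equivalent to the inequalities
\[
V_\Delta^{k,\sigma}\ge V_\Delta^{k,(\tau,\sigma^{-k})}\qquad\text{for all }\tau\in\Sigma,
\]
where $(\tau,\sigma^{-k})$ is the pair in which player $k$ uses $\tau$. By \eqref{gamevalue}, these define a closed set of pairs $(\Delta,\sigma)$.

Kakutani's (1941) theorem states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Applied to the best replies on $\Pi$, it gives a stationary equilibrium for each $\Delta$.

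By the same closedness, every limit point of $\pi_\Delta^*$ as $\Delta\to0$ is an equilibrium of $\cG_0$. If $\pi_0^*$ is unique, the compactness of $\Pi$ gives (i), and then \eqref{gamevalue} gives (ii).
\end{proof}

\end{document}
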